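# On the smallest mean queue length with batch arrivals and semi-Markov services of $N$ types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how far dependence between service times can reduce the mean queue length in the $M^X/G/1$ queue with semi-Markov services. The service-time and batch-size distributions are fixed, with finite second moments, and at most $N$ customer types may be used.

If the service-time density is bounded, then at every load $\rho$ the mean queue length exceeds that for constant services by at least an explicit multiple of $\rho^2N^{-4}/(1-\rho)$. We construct service processes that attain this order, up to a term $O(\rho^2)$. The construction requires an eventually nonincreasing density of bounded variation and a tail condition, for which a finite moment of order above five suffices. Under the same assumptions, $N^{-4}$ becomes $N^{-2}$ if the next type must be independent of the service duration given the current type.

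For the smallest heavy-traffic limit we also obtain different sharp exponents for two classes of heavy-tailed and lattice distributions.

**Keywords:** batch arrivals, semi-Markov service times, negative dependence, extremal queues, asymptotic variance.

## 1 Introduction

Correlation between service times usually attracts attention as a cause of congestion. It can also relieve congestion, because long services may be compensated by short ones. Such compensation needs memory. In a semi-Markov model the memory is the type of the next customer, so the number of types should limit what can be gained.

The queue with Poisson input and semi-Markov services was analysed by Neuts [16]. Abhishek, Boon, Boxma and Núñez-Queija [1] obtained its queue-length distribution for batch arrivals. They stress that the next type may depend on the duration of the current service. Their two-type examples show that dependence can produce very long queues, and that the variance of the number of arrivals per service does not order the mean queue lengths. The heavy-traffic limit of a given model was derived in [2]. Hunter [11] compared several dependence structures with a common marginal distribution for the arrival process.

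Without a restriction on memory, the possible gain is understood. Constant services minimize the mean delay, by a classical convexity argument; see [10, 17]. Conversely, Wang and Wang [18] constructed, for every distribution with a finite mean, a sequence with that marginal whose centred partial sums remain bounded. Kwapień's coboundary theorem [4] is a related result for bounded variables. These constructions use a continuum of states and give no rate for finite models.

Limits imposed by a finite state space are known for other quantities. Aldous and Shepp [3] found the least variable phase-type distribution of a given order. Bladt and Nielsen [5] and Buchholz [7] studied the correlation that two exponential variables can attain with a given number of phases.

In this paper we fix the service-time distribution and minimize the mean queue length over all models with at most $N$ types. We show that the minimum exceeds the $M^X/D/1$ value by an amount of exact order
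$$
\rho^2\Big(1+\frac1{N^4(1-\rho)}\Big),
$$
uniformly in $N$ and $\rho$. This holds under the density and tail conditions (A1) and (A2) below, if batches of size one occur. We know of no earlier determination of the dependence on $N$.

The fourth power has a simple origin. There are $N^2$ transitions, and approximating a density by $n$ points leaves a mean square error of order $n^{-2}$; see [9]. Attaining this order is the main difficulty. The approximating points must be differences of only $N$ numbers, the transition frequencies must balance at each type, and the marginal distribution must be reproduced exactly. We use two grids, with spacings $1/K$ and $1/(K+1)$, as on a vernier scale. Generating many differences from a few arithmetic progressions is an idea from the theory of difference bases [12].

Section 2 describes the model and states the main theorem. Section 3 contains the lower bounds and Section 4 the construction. Section 5 gives three examples, two of which show that assumptions on the service-time distribution are needed.

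## 2 Model description

### 2.1 The queue

Batches arrive according to a Poisson process of rate $\lambda$. Their sizes are independent copies of $B\ge1$, with $\mathbb E[B^2]<\infty$. Put
$$
\Lambda=\lambda\mathbb E[B],\qquad \beta=\mathbb E[B^2]/\mathbb E[B].
$$
Service is first come, first served. Customer $n$ has type $J_n$ and service time $G_n$. These are independent of the arrivals and are generated by a semi-Markov *kernel*
$$
G_{ij}(x)=\mathbb P(G_n\le x,\ J_{n+1}=j\mid J_n=i).
$$
The finite matrix $P_{ij}=G_{ij}(\infty)$ is irreducible and aperiodic, with stationary distribution $(w_i)$.

The marginal service-time distribution is $F=\sum_{i,j}w_iG_{ij}$. Throughout, $F$ has mean $m$ and finite positive variance. We write $\bar F=1-F$ and $Y_n=G_n-m$. The load $\rho=\Lambda m<1$ is varied through $\lambda$.

Let $A_n$ be the number of arrivals during service $n$. The number $X_n$ of customers left behind by customer $n$ satisfies [1, Section 2]
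$$
X_n=X_{n-1}-1+A_n+B_n1_{\{X_{n-1}=0\}}, \tag{2.1}
$$
where the $B_n$ are independent copies of $B$. We write $X$ for the stationary version. A superscript $D$ refers to the queue with the same arrivals and constant service times $m$.

We use the usual martingale decomposition [8]. Since $\mathbb E[Y_n]=0$, there is a unique function $h$ with $\min h=0$ that solves
$$
\sum_jP_{ij}h(j)-h(i)=\mathbb E[Y_n\mid J_n=i].
$$
Define
$$
H_n=h(J_n),\qquad M_n=H_n+Y_n-H_{n+1},\qquad \sigma^2=\mathbb E[M_n^2].
$$
Then $\mathbb E[M_n\mid J_n]=0$, and $\sigma^2=\lim_n n^{-1}\operatorname{Var}(G_1+\dots+G_n)$.

### 2.2 The extremal problem

Fix $F$ and the distribution of $B$, and define
$$
\Delta_N(\rho)=\inf\big(\mathbb E[X]-\mathbb E[X^D]\big),\qquad v_N=\inf\sigma^2 .
$$
Both infima are over all kernels with at most $N$ types and marginal $F$. In the first, the kernel may depend on $\rho$. Let $\Delta_N^{\rm mod}(\rho)$ be the first infimum restricted to *Markov-modulated* kernels, which have the form $G_{ij}(x)=P_{ij}F_i(x)$.

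The construction uses two assumptions.

**(A1)** $F$ has a density $f$ of bounded variation on $\mathbb R$ that is nonincreasing on some half-line $[x_0,\infty)$.

**(A2)** $\int_0^\infty\bar F(x)^{1/5}\,dx<\infty$.

A finite moment of order above five implies (A2). Both assumptions hold for the exponential, Erlang, hyperexponential, uniform and lognormal distributions.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $F$ and the distribution of $B$. The symbol $\asymp$ means that the ratio of the two sides lies between such constants.

**Theorem 1.** *The following hold for all $N\ge1$ and $0<\rho<1$.*

*(a) If $F$ has a bounded density $f$, then*
$$
\Delta_N(\rho)\ \ge\ \frac{\rho^2}{24\,m^2\|f\|_\infty^2\,N^4(1-\rho)} .
$$

*(b) Under (A1) and (A2), we have $v_N\asymp N^{-4}$ and*
$$
\Delta_N(\rho)\ \le\ C\rho^2\Big(1+\frac1{N^4(1-\rho)}\Big).
$$

*(c) If (A1) and (A2) hold and $\mathbb P(B=1)>0$, then*
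$$
\Delta_N(\rho)\ \asymp\ \rho^2\Big(1+\frac1{N^4(1-\rho)}\Big).
$$

*Under the same respective assumptions, the three displayed bounds hold for $\Delta_N^{\rm mod}(\rho)$ with $N^2$ in place of $N^4$.*

Under (A1) and (A2), order $(1-\rho)^{-1/4}$ types are therefore necessary and sufficient to keep the mean queue length within a bounded distance of the $M^X/D/1$ value as $\rho\uparrow1$. Markov modulation needs order $(1-\rho)^{-1/2}$ types.

## 3 The mean queue length at departure epochs

We twice use the following fact. If $\xi,\xi'\ge0$ are identically distributed and $(\xi-\xi')^-$ is integrable, then
$$
\mathbb E[\xi-\xi']=0. \tag{3.1}
$$
Indeed, the positive and negative parts of $\min(\xi,t)-\min(\xi',t)$ have equal means, and both increase with $t$.

### 3.1 An expression for the mean

**Proposition 1.** *For every kernel,*
$$
\mathbb E[X]=\frac{\beta-(1-\rho)^2}{2(1-\rho)}+\frac{\Lambda^2\sigma^2}{2(1-\rho)}
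+\Lambda\big(\mathbb E[H_n]-\mathbb E[H_n\mid X_{n-1}=0]\big). \tag{3.2}
$$
*The first term on the right is $\mathbb E[X^D]$.*

*Proof.* Put
$$
R_n=X_{n-1}-\Lambda H_n,\qquad D_n=A_n-\Lambda G_n+\Lambda M_n,\qquad I_n=B_n1_{\{X_{n-1}=0\}}-(1-\rho).
$$
By (2.1), $R_{n+1}=R_n+D_n+I_n$. Given $(X_{n-1},J_n,B_n)$, the variable $D_n$ has mean zero and bounded second moment. Given the service process, $A_n$ has mean $\Lambda G_n$ and variance $\Lambda\beta G_n$. Hence $\mathbb E[D_n^2]=\rho\beta+\Lambda^2\sigma^2$.

The conditional drift of $R_n^2$ is at most a constant minus $2(1-\rho)X_{n-1}$. The Foster–Lyapunov moment bound [14, Chapter 14] thus gives $\mathbb E[X]<\infty$. Taking means in (2.1) gives $\mathbb P(X=0)=(1-\rho)/\mathbb E[B]$. Consequently,
$$
\mathbb E[I_n^2]=(1-\rho)\beta-(1-\rho)^2
$$
and
$$
\mathbb E[R_nI_n]=-(1-\rho)\big(\mathbb E[X]-\Lambda\mathbb E[H_n]+\Lambda\mathbb E[H_n\mid X_{n-1}=0]\big).
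$$
The difference $R_{n+1}^2-R_n^2$ is integrable. By (3.1), $2\mathbb E[R_nI_n]+\mathbb E[D_n^2]+\mathbb E[I_n^2]=0$, which is (3.2). The same calculation applies to constant services, with $h=0$ and $\sigma=0$. ∎

For a fixed kernel, $(1-\rho)\mathbb E[X]\to(\beta+\sigma^2/m^2)/2$ as $\rho\uparrow1$; compare [2]. The infimum of the heavy-traffic limits attainable with $N$ types is therefore $(\beta+v_N/m^2)/2$.

### 3.2 Lower bounds

Let $(T_n)_{n\in\mathbb Z}$ be the customer-stationary sequence of interarrival times. Thus $T_n=0$ when customers $n$ and $n+1$ belong to the same batch. The stationary service process is mixing and independent of this ergodic sequence, so the two are jointly ergodic. By Loynes [13], the stationary waiting time is
$$
W_0=\sup_{k\ge0}\sum_{l=1}^k(G_{-l}-T_{-l}). \tag{3.3}
$$
By [1, Section 4], $\mathbb E[X]$ exceeds the time-average number of customers by $(\beta-1)/2$. Little's law then gives
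$$
\mathbb E[X]-\mathbb E[X^D]=\Lambda\big(\mathbb E[W_0]-\mathbb E[W_0^D]\big). \tag{3.4}
$$

The last term of (3.2) depends on the kernel, so a lower bound on $\sigma^2$ alone does not prove Theorem 1(a). We compare instead with a queue that has independent services.

**Proposition 2.** *If $F$ has a bounded density $f$, then every kernel with at most $N$ types satisfies*
$$
\mathbb E[X]-\mathbb E[X^D]\ge\frac{\Lambda^2}{24\|f\|_\infty^2N^4(1-\rho)},
\qquad \sigma^2\ge\frac1{12\|f\|_\infty^2N^4}.
$$
*For a Markov-modulated kernel, $N^4$ can be replaced by $N^2$.*

*Proof.* For $P_{ij}>0$, let $w_{ij}=w_iP_{ij}$ and $F_{ij}=G_{ij}/P_{ij}$. We can generate the services as
$$
G_n=F_{J_nJ_{n+1}}^{-1}(\xi_n),
$$
where the $\xi_n$ are i.i.d. uniform on $(0,1)$ and independent of the types and the arrivals. Define
$$
q(u)=\sum_{i,j}w_{ij}F_{ij}^{-1}(u).
$$
Given all the $\xi_l$ and $T_l$, the conditional mean of $G_n$ is $q(\xi_n)$. Apply Jensen's inequality to (3.3). It shows that $\mathbb E[W_0]$ is at least the mean waiting time for the i.i.d. services $q(\xi_n)$, which also have mean $m$. By (3.4), and (3.2) with a single type,
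$$
\mathbb E[X]-\mathbb E[X^D]\ge\frac{\Lambda^2\operatorname{Var}(q(\xi_0))}{2(1-\rho)}.
$$

Since $F=\sum w_{ij}F_{ij}$, the function $F_{ij}$ is Lipschitz with constant $\|f\|_\infty/w_{ij}$. For $u<u'$, this and the Cauchy–Schwarz inequality give
$$
q(u')-q(u)\ge\frac{u'-u}{\|f\|_\infty}\sum_{i,j}w_{ij}^2\ge\frac{u'-u}{\|f\|_\infty N^2}.
$$
Hence
$$
\operatorname{Var}(q(\xi_0))=\tfrac12\mathbb E\big[(q(\xi_0)-q(\xi_1))^2\big]\ge\frac1{12\|f\|_\infty^2N^4}.
$$
This proves the first bound. The second follows from (3.2) by letting $\rho\uparrow1$. For a Markov-modulated kernel, repeat the argument with the at most $N$ distributions $F_i$ and weights $w_i$. ∎

**Proposition 3.** *If $\mathbb P(B=1)>0$, then $\mathbb E[X]-\mathbb E[X^D]\ge c\rho^2$ for every kernel, whatever the number of types.*

*Proof.* Let $V$ be the time-stationary workload. Brumelle's formula [6] and PASTA give
$$
\mathbb E[V]=\Lambda\big(\mathbb E[G_0W_0]+\tfrac12\mathbb E[G_0^2]\big),\qquad
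\mathbb E[W_0]=\mathbb E[V]+\tfrac12m(\beta-1).
$$
Here $\mathbb E[G_0W_0]$ is finite, because $G_0$ and $W_0$ are independent given $J_0$. Subtract the same identities for constant services and use (3.4):
$$
\mathbb E[X]-\mathbb E[X^D]=\frac{\Lambda^2}{2(1-\rho)}\,\mathbb E[Y_0^2+2Y_0W_0].
$$

Drive both queues by the same arrivals. Put $U_n=W_n-W_n^D$ and $\Theta=(U_0+Y_0)^2-U_1^2$. Lindley's recursion and $|x^+-y^+|\le|x-y|$ imply $\Theta\ge0$. Apply (3.1) to $U_0^2-U_1^2$, noting that $W_0^D$ is independent of $Y_0$. This gives $\mathbb E[\Theta]=\mathbb E[Y_0^2+2Y_0W_0]$.

Choose $a>0$ with $\mathbb P(Y_0\ge a)>0$. Consider the event that customer $0$ is alone in its batch, $W_0^D=0$, $T_0\ge m+a$ and $Y_0\ge a$. Its probability is
$$
(1-\rho)\frac{\mathbb P(B=1)}{\mathbb E[B]}\,e^{-\lambda(m+a)}\,\mathbb P(Y_0\ge a),
$$
which is at least $c(1-\rho)$ because $\lambda<1/m$. On this event $0\le U_1\le U_0+Y_0-a$, so $\Theta\ge a^2$. Thus $\mathbb E[\Theta]\ge ca^2(1-\rho)$, and the result follows. ∎

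## 4 Construction of the service process

The proof of the upper bound has four steps.

Step 1: Replace kernels by measures that can be added.

Step 2: Round a random variable so that it becomes uniform modulo $K$ and modulo $K+1$.

Step 3: Attain variance $O(K^{-4})$ with $O(K)$ types when the support is bounded.

Step 4: Split $F$ into pieces of bounded support and divide the types among them.

### Step 1: Replace kernels by measures

Let $\mu$ be a finite measure on $\mathbb R$ with finite second moment and $\int y\,d\mu=0$. A *scheme* for $\mu$ on a finite set $S\subset\mathbb R$ is a measure $\Gamma$ on triples $(x,y,x')\in S\times\mathbb R\times S$ such that:

1. the marginal of $y$ is $\mu$;
2. the marginals of $x$ and $x'$ are equal;
3. $\int 1_{\{x=s\}}(x+y-x')\,d\Gamma=0$ for every $s\in S$.

Its *cost* is $\int(x+y-x')^2\,d\Gamma$ and its *height* is $\int(x-\min S)\,d\Gamma$.

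A scheme can be multiplied by a positive constant, and $S$ can be translated. If several schemes have $\min S=0$, their sum is a scheme for the sum of the measures on the union of the sets. Costs and heights then add.

For any kernel, the law of $(H_0,Y_0,H_1)$ is a scheme with cost $\sigma^2$. The converse holds up to an arbitrarily small perturbation.

**Proposition 4.** *Suppose that the law $\mu$ of $G_0-m$ has a scheme on at most $N$ points, with cost $v$ and height $\bar h$. Then*
$$
v_N\le v,\qquad \Delta_N(\rho)\le\frac{\Lambda^2v}{2(1-\rho)}+\Lambda\bar h .
$$

*Proof.* Call the scheme $\Gamma$, take $\min S=0$, and let $\bar s$ be the average of the points of $S$. The bounded function
$$
\chi(y)=\frac{1_{\{y>0\}}-\mu((0,\infty))}{\int u^+\,d\mu(u)}
$$
satisfies $\int\chi\,d\mu=0$ and $\int y\chi\,d\mu=1$.

For small $\tau>0$, define $\Gamma_0$ as follows. Take $x$ uniform on $S$. With probability $1-\tau$ put $x'=x$, and otherwise draw $x'$ uniformly. Given $x$, draw $y$ independently of $x'$ from $(1+\tau(\bar s-x)\chi(y))\,\mu(dy)$. Both $y$ and $x'-x$ have conditional mean $\tau(\bar s-x)$, so $\Gamma_0$ is a scheme for $\mu$.

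Now use $S$ as the set of types. From type $x$, draw $(y,x')$ from the conditional law under $(1-\epsilon)\Gamma+\epsilon\Gamma_0$. The service time is $m+y$ and the next type is $x'$. All transition probabilities are positive, the marginal is $F$, and $h(x)=x$. Apply (3.2), drop the nonpositive term $-\Lambda\mathbb E[H_n\mid X_{n-1}=0]$, and let $\epsilon\downarrow0$. ∎

We first record what a single grid achieves. As in [18], positive and negative values are made to compensate each other. We write $\{t\}$ for the fractional part of $t$.

**Proposition 5.** *Let $\mu$ be a finite measure on $[-L,L]$ with mean zero, not concentrated at $0$. If $L/s$ is a positive integer, then $\mu$ has a scheme on $s\mathbb Z\cap[-L,L]$ with cost*
$$
s^2\int\{y/s\}\big(1-\{y/s\}\big)\,d\mu\ \le\ s\int|y|\,d\mu .
$$

*Proof.* Normalize $\mu$ and write $\mu=\alpha\nu_++(1-\alpha)\nu_-$, with probability measures $\nu_+$ on $[0,L]$ and $\nu_-$ on $[-L,0)$. At a grid point $x$, draw $y$ from $\nu_+$ if $x\le0$ and from $\nu_-$ otherwise. Then $x+y\in[-L,L]$. Let $x'$ be the unbiased random rounding of $x+y$ to the neighbouring grid points.

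Take a stationary version of this finite chain. Then $\mathbb E[y]=\mathbb E[x'-x]=0$. Since $\nu_+$ and $\nu_-$ have different means, $\mathbb P(x\le0)=\alpha$, and so $y$ has law $\mu$. The cost is the mean rounding variance. Finally, $\{t\}(1-\{t\})\le|t|$. ∎

### Step 2: Round to a variable with uniform residues

From now on $Q=K(K+1)$, and $\operatorname{TV}$ denotes total variation on $\mathbb R$.

**Proposition 6.** *Let $Y$ be bounded, with density $g$. Suppose that $g\ge\theta>0$ on $[i,i+1]$ for some integer $i$, and that $\operatorname{TV}(g)\le\kappa\theta$. For every integer $K\ge2\kappa$, one can couple $Y$ with an integer variable $Z$ that is uniform modulo $K$, is uniform modulo $K+1$, and satisfies*
$$
\mathbb E[Z]=Q\,\mathbb E[Y],\qquad |Z-QY|\le6\kappa+5 .
$$

*Proof.* Let $Z_0=\lfloor QY\rfloor$ have mass function $p$. Then
$$
\sum_z|p(z+1)-p(z)|\le\int|g(y+1/Q)-g(y)|\,dy\le\kappa\theta/Q .
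$$
For $q\in\{K,K+1\}$, the probabilities of any two residue classes modulo $q$ therefore differ by at most $\kappa\theta/Q$. Put
$$
\delta_q(z)=q\,\mathbb P(Z_0\equiv z\bmod q)-1 .
$$
This function has period $q$, sums to zero over a period, and satisfies $|\delta_q|\le\kappa\theta/K\le\theta/2$.

On $E=\{iQ,\dots,iQ+Q-1\}$ we have $p\ge\theta/Q$. Replace the part $(\theta/Q)1_E$ of $p$ by
$$
Q^{-1}(\theta-\delta_K-\delta_{K+1})1_E ,
$$
which is nonnegative and has the same mass. By the Chinese remainder theorem, every pair of residues modulo $K$ and $K+1$ occurs exactly once in $E$. The replacement thus changes the probability of the class of $z$ modulo $q$ by $-\delta_q(z)/q$. Both residues become uniform.

The cumulative sums of the old and new parts differ by at most $(2K+1)\kappa\theta/(KQ)\le3\kappa\theta/Q$. The old cumulative sum increases by $\theta/Q$ at each point of $E$. The monotone coupling of the two parts therefore moves each point by at most $3\kappa+1$. Leaving the rest of $p$ in place, we obtain a variable $Z_1$ with uniform residues and $|Z_1-QY|\le3\kappa+2$.

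Finally, let $b=Q\mathbb E[Y]-\mathbb E[Z_1]$, so that $|b|\le3\kappa+2$. Add to $Z_1$ an independent variable on $\{\lfloor b\rfloor,\lceil b\rceil\}$ with mean $b$. The residues remain uniform, and the sum $Z$ has the stated properties. ∎

### Step 3: Treat bounded support

Let $r\ge2$ be an even integer. Call a probability density $g$ *$r$-regular* if there is an interval $I$ with integer endpoints and length $\ell\ge1$, disjoint from $(-1,1)$, such that
$$
g\ge\frac2{r\ell}\ \text{ on } I,\qquad \operatorname{TV}(g)\le\frac r\ell .
$$
This property is preserved when $r$ increases. Put $d=6r^2+17$.

**Proposition 7.** *Let $\mu$ be a probability measure with mean zero and density $\alpha g_++(1-\alpha)g_-$. Suppose that $g_+$ and $g_-$ are $r$-regular and are supported on $[0,L]$ and $[-L,0]$, respectively. For every integer $K\ge d$, there is a scheme for $\mu$ with cost at most*
$$
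(2r+1)^2d^2K^{-4},
$$
*on a set of at most $50r^2KL$ points with diameter at most $12rL+2$.*

*Proof.* For each sign $\varepsilon\in\{+,-\}$, let $u_\varepsilon$ be the uniform density on the interval associated with $g_\varepsilon$. Write
$$
g_\varepsilon=\frac1r\,u_\varepsilon+\frac{r-1}r\,g_\varepsilon^* .
$$
On that interval $g_\varepsilon^*\ge\theta:=1/((r-1)\ell)$. Also $\operatorname{TV}(g_\varepsilon^*)\le(r^2+2)\theta$.

We define two laws for a pair $(Y,Z)$ of sign $\varepsilon$.

- In the *ordinary* pair, $Y$ has density $g_\varepsilon^*$, and $Z$ is given by Proposition 6 with $\kappa=r^2+2$.
- In the *refreshing* pair, $Y$ has density $u_\varepsilon$, and $Z$ is $\lfloor QY\rfloor$ plus an independent fair bit.

In both pairs $Z$ is uniform modulo $K$ and modulo $K+1$, and
$$
\mathbb E[Z]=Q\,\mathbb E[Y],\qquad |Z-QY|\le d. \tag{4.1}
$$
In the refreshing pair $Z$ is uniform modulo $Q$, so its two residues are independent. Note also that $Q\ge rd$ and $L\ge1$.

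*The chain.* Let $q_t=K$ for even $t$ and $q_t=K+1$ for odd $t$. A state is a triple $(t,\varepsilon,x)$, consisting of a phase $t\in\{0,\dots,r-1\}$, a sign, and a position $x\in q_t\mathbb Z$.

From this state, draw a pair $(Y,Z)$ of sign $\varepsilon$, conditioned on
$$
x+Z\equiv0\pmod{q_{t+1}} .
$$
If $t<r-1$, use the ordinary pair and move to $(t+1,\varepsilon,x+Z)$. If $t=r-1$, use the refreshing pair and move to $(0,\varepsilon',x+Z)$. Here $\varepsilon'=+$ if $x\le0$, and $\varepsilon'=-$ otherwise. It is important that the new sign depends on the position *before* the refreshing step.

*The conditioning does not distort the laws.* Fix any initial state. We claim that at all times after the first refreshing step,
$$
\text{given the current sign, the position is uniform modulo } q_{t+1}. \tag{4.2}
$$
In a refreshing step, the old state determines the new sign and the residue of $Z$ modulo $K$. The residue of $Z$ modulo $K+1=q_1$ is still uniform. So (4.2) holds immediately after every refreshing step.

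Whenever (4.2) holds, the residue imposed on $Z$ is uniform, as it is in the unconditioned pair. Hence, given the sign, $(Y,Z)$ has its unconditioned law. In an ordinary step the sign is unchanged, and $x+Z\equiv Z$ modulo $q_t=q_{t+2}$. Thus (4.2) holds again, which proves the claim.

In particular, every step after the first refreshing step has the unconditioned law belonging to its phase and sign.

*The position stays bounded.* Start from $(0,+,0)$. Every step has $|Z|\le2QL$. Let $x_1,x_2,\dots$ be the positions just before the successive refreshing steps, and put $R=2rQL$. Then $|x_1|\le R$ and $|x_{j+1}-x_j|\le R$.

Suppose $x_j>R$. Then $j\ge2$ and $x_{j-1}>0$, so all $r$ steps from $x_j$ to $x_{j+1}$ have negative sign. Each has $Y\le0$, and the refreshing one has $Y\le-1$. By (4.1),
$$
x_{j+1}-x_j\le-Q+rd\le0 .
$$
In the same way, $x_j<-R$ implies $x_{j+1}\ge x_j$. By induction $|x_j|\le2R$, so every position lies in $[-3R,3R]$. The number of reachable states is at most
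$$
2r(6R/K+1)\le50r^2KL .
$$

*The marginal is $\mu$.* Take a stationary version $(J_n,Y_n,Z_n)$ of the chain on the reachable states. By stationarity and the claim, each step has its unconditioned law given its phase and sign.

For $t<r-1$, the pair $(t+1,\varepsilon)$ occurs exactly after $(t,\varepsilon)$. The phase is therefore uniform given the sign. Hence, given the sign $\varepsilon$, the variable $Y_n$ has density $g_\varepsilon$.

Stationarity gives $\mathbb E[Z_n]=0$, so $\mathbb E[Y_n]=0$ by (4.1). Since $g_+$ and $g_-$ have different means, the positive sign has probability $\alpha$. Thus $Y_n$ has law $\mu$.

*The errors can be centred.* Let $e_n=Y_n-Z_n/Q$, so that $|e_n|\le d/Q$. One of the steps $0,\dots,r-1$ is refreshing. Therefore $\mathbb E[e_r\mid J_0=j]=0$ for every state $j$. For $j=(t,\varepsilon,x)$, define
$$
\psi(j)=\sum_{n=0}^{r-1}\mathbb E[e_n\mid J_0=j],\qquad h(j)=\frac xQ-\psi(j).
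$$
Then $|\psi|\le rd/Q\le1$, and $\mathbb E[\psi(J_1)\mid J_0]=\psi(J_0)-\mathbb E[e_0\mid J_0]$. Consequently
$$
h(J_0)+Y_0-h(J_1)=e_0-\psi(J_0)+\psi(J_1)
$$
has conditional mean zero given $J_0$, and its absolute value is at most $(2r+1)d/Q$. Since $|h|\le6rL+1$, the law of $(h(J_0),Y_0,h(J_1))$ is the required scheme. ∎

### Step 4: Divide the types among the pieces

**Proposition 8.** *Assume (A1), and let $\mu$ be the law of $G_0-m$. There are constants $a,C>0$ and numbers*
$$
L_k=2^ka,\qquad p_0=1,\qquad 0\le p_k\le4\bar F(L_k/2)\quad(k\ge1)
$$
*with the following property, in which indices with $p_k=0$ are omitted. For every $N\ge1$ and all weights $\omega_k>0$ with $\sum_k\omega_k\le1$, there is a scheme for $\mu$ on at most $N$ points, with height at most $C$ and cost at most*
$$
C\sum_kp_kL_k\min\Big\{\Big(\frac{L_k}{N\omega_k}\Big)^4,\ \frac{L_k}{N\omega_k}\Big\}. \tag{4.3}
$$

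*Proof.* Let $g(y)=f(y+m)$. Since $\mu$ has mean zero and $g$ has at most countably many discontinuities, $g$ is bounded away from zero on some interval on each side of the origin. A change of time unit affects only the constants. We may therefore assume that $g\ge2\theta>0$ on unit intervals $I_+\subset[1,\infty)$ and $I_-\subset(-\infty,-1]$ with integer endpoints.

*The pieces.* Choose an integer $a>\max(m,\max I_+)$ such that $g$ is nonincreasing on $[a,\infty)$ and $\int_a^\infty yg(y)\,dy\le\theta$. For $k\ge1$, put
$$
g_k(y)=1_{\{y\ge a\}}\big(\min\{g(y),g(L_k)\}-\min\{g(y),g(L_{k+1})\}\big),\qquad p_k=\int g_k .
$$
The sum of the $g_k$ is $1_{\{y\ge a\}}\min\{g(y),g(2a)\}$. It is at most $g$, and it equals $g$ on $[2a,\infty)$.

Each $g_k$ equals a constant $b_k\le g(L_k)$ on $[a,L_k]$, is nonincreasing afterwards, and vanishes beyond $2L_k$. Hence
$$
p_k\le2L_kg(L_k)\le4\mu([L_k/2,L_k])\le4\bar F(L_k/2).
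$$
With $\ell=L_k-a\ge L_k/2$, we have $b_k\ell\le p_k\le4b_k\ell$ and $\operatorname{TV}(g_k)=2b_k$. So $g_k/p_k$ is $8$-regular, as is $1_{I_-}$.

Let $\mu_k$ have density $g_k+c_k1_{I_-}$, with $c_k$ chosen to make its mean zero. Then $c_k\le\int yg_k(y)\,dy$, so $\sum_kc_k\le\theta$.

The remainder $\mu_0=\mu-\sum_{k\ge1}\mu_k$ is thus a nonnegative measure on $[-a,2a]$ with mean zero. Its density has bounded variation and is at least $\theta$ on $I_+$ and $I_-$. Its normalized restrictions to the two half-lines are therefore $r$-regular for some even $r\ge8$. Fix this $r$.

For every $k\ge0$, the measure $\mu_k$ is supported on $[-2L_k,2L_k]$, and
$$
\mu_k(\mathbb R)\le3p_kL_k,\qquad \int|y|\,d\mu_k\le4p_kL_k . \tag{4.4}
$$

*One piece.* We show that for every $n\ge1$, the measure $\mu_k$ has a scheme on at most $n$ points, with diameter at most $CL_k$ and cost at most
$$
Cp_kL_k\min\{(L_k/n)^4,\ L_k/n\}. \tag{4.5}
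$$
Put $C_1=100r^2d$.

- If $n\ge C_1L_k$, apply Proposition 7 to the normalized measure, with $L=2L_k$ and $K=\lfloor n/(100r^2L_k)\rfloor$. By (4.4), the cost for $\mu_k$ is at most $Cp_kL_k(L_k/n)^4$.
- If $3\le n<C_1L_k$, apply Proposition 5 with $L=2L_k$ and $s=L/\lfloor(n-1)/2\rfloor\le8L_k/n$. The cost is at most $32p_kL_k^2/n$.
- If $n\le2$, use a single point. The cost is $\int y^2\,d\mu_k\le8p_kL_k^2$.

In the first case $L_k/n\le1$. In the other two, $L_k/n\le C_1^3(L_k/n)^4$. This proves (4.5).

*The sum.* Give piece $k$ at most $n_k=1+\lfloor(N-1)\omega_k\rfloor$ points, and note that $n_k\ge N\omega_k/2$. Translate each scheme so that its smallest point is $0$, and add the schemes. The sum uses at most $1+\sum_k(n_k-1)\le N$ points, and (4.5) gives (4.3). Its height is at most $C\sum_kp_kL_k^2$, which is finite because $F$ has finite variance. ∎

*Proof of Theorem 1.* Part (a) is Proposition 2.

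For (b), the bound $p_k\le4\bar F(L_k/2)$ and (A2) give
$$
\Sigma:=\sum_kp_k^{1/5}L_k\le a+C\int_0^\infty\bar F(x)^{1/5}\,dx<\infty .
$$
Take $\omega_k=p_k^{1/5}L_k/\Sigma$. Then (4.3) is at most $C\Sigma^5N^{-4}$. Propositions 2 and 4 yield $v_N\asymp N^{-4}$, and Proposition 4 yields the bound on $\Delta_N(\rho)$ for $\rho\ge1/2$. For $\rho<1/2$, independent services give $\Delta_N(\rho)\le C\rho^2$ by (3.2).

Part (c) follows from (a), (b) and Proposition 3.

For Markov-modulated kernels, the lower bounds are again Propositions 2 and 3. For the upper bound, start from a kernel with at most $\lfloor\sqrt N\rfloor$ types and regard $(J_n,J_{n+1})$ as the type of customer $n$. On the pairs of positive probability, this is an irreducible aperiodic Markov-modulated kernel with the same service process. Hence $\Delta_N^{\rm mod}(\rho)\le\Delta_{\lfloor\sqrt N\rfloor}(\rho)$, and (b) applies. ∎

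## 5 Examples

The examples concern $v_N$, which determines the smallest heavy-traffic limit.

### 5.1 Example 1: Uniform service times

Let $F$ be uniform on an interval of length one. Its symmetry allows a much shorter construction. For $0\le i,j<K$, put
$$
a_i=\frac{i-(K-1)/2}{K},\qquad b_j=\frac{j-(K-1)/2}{K^2}.
$$
The differences $a_i-b_j$ are the midpoints of $K^2$ equal cells of $[-\frac12,\frac12]$.

Choose $i$ and $j$ independently and uniformly. Let $(x,x')$ be $(a_i,b_j)$ or $(b_j,a_i)$, with equal probabilities. Let $y=x'-x+M$, where $M$ is independent and uniform on $[-\frac1{2K^2},\frac1{2K^2}]$. This is a scheme on at most $2K$ points with cost $1/(12K^4)$. Propositions 2 and 4 give
$$
\frac1{12}\le N^4v_N\le\frac43\qquad\text{for even }N.
$$

### 5.2 Example 2: Heavy tails

A very long service has to be compensated by many short ones, and $N$ types cannot count these accurately. This is in the spirit of [3]. It makes five the critical tail index.

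**Proposition 9.** *For every $F$,*
$$
v_N\ge2m\,\mathbb E\big[(G_0-2Nm)^+\big]. \tag{5.1}
$$
*If (A1) holds and $\bar F(x)\asymp x^{-\gamma}$ for large $x$, where $\gamma>2$ and $\gamma\ne5$, then*
$$
v_N\asymp N^{-\min(\gamma-1,\,4)}.
$$

*Proof.* By scaling, take $m=1$. Consider a scheme on points $s_1<\dots<s_n$, with $n\le N$ and cost $v$. Write $M=x+y-x'$. Define $\phi$ on these points, up to an additive constant, by
$$
\phi(s_{k+1})-\phi(s_k)=(s_{k+1}-s_k-2)^+ .
$$
If $x'\ge x$, then $\phi(x')-\phi(x)\ge(x'-x-2N+2)^+$. If $x'<x$, then $y\ge-1$ gives
$$
\phi(x)-\phi(x')\le(x-x'-2)^+\le(M-1)^+\le M^2/4 .
$$
Since $\phi(x)$ and $\phi(x')$ have equal means, $\mathbb E[(x'-x-2N+2)^+]\le v/4$. Moreover,
$$
1+y-2N=(x'-x-2N+2)+(M-1).
$$
Thus $\mathbb E[(G_0-2N)^+]\le v/2$, which proves (5.1).

For $\gamma>5$, Theorem 1(b) applies. For $2<\gamma<5$, (5.1) gives $v_N\ge cN^{1-\gamma}$. For the upper bound, put
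$$
t_k=L_k/N,\qquad \eta_k=\min\{t_k^{1-\gamma/5},\ t_k^{1-\gamma/2}\}.
$$
The $\eta_k$ decay geometrically on both sides of $t_k=1$, so $\sum_k\eta_k\le\Omega$ with $\Omega$ independent of $N$. Take $\omega_k=\eta_k/\Omega$ in Proposition 8. Since $p_k\le CL_k^{-\gamma}$, term $k$ of (4.3) is at most
$$
CN^{1-\gamma}\,t_k^{1-\gamma}\min\{(t_k/\eta_k)^4,\ t_k/\eta_k\}=CN^{1-\gamma}\eta_k .
$$
Summing over $k$ and applying Proposition 4 completes the proof. ∎

### 5.3 Example 3: Lattice service times

One might expect a distribution on two points to be easier to compensate than a density. It can be harder. Write $\|t\|$ for the distance from $t$ to the nearest integer.

**Proposition 10.** *Let $F$ be supported on $\{0,1,\dots,b\}$. Suppose that its mean is badly approximable, that is, $\|km\|\ge c_0/k$ for some $c_0>0$ and all integers $k\ge1$. Then $v_N\asymp N^{-3}$.*

This covers service times in $\{1,2\}$ with mean $(1+\sqrt5)/2$.

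*Proof.* For the upper bound we may assume $N\ge2b+1$. Let $n=\lfloor(N-1)/(2b)\rfloor$. Dirichlet's theorem gives an integer $1\le q\le n$ with $\|qm\|\le1/n$, and hence $q\ge c_0n$. Apply Proposition 5 with $L=b$ and $s=1/q$. The scheme has at most $N$ points, and its cost is at most $q^{-2}\|qm\|\le c_0^{-2}n^{-3}$. Proposition 4 gives $v_N\le CN^{-3}$.

For the lower bound, take a scheme on at most $N$ points with cost $v$. Put $M=x+y-x'$ and $\varphi(k)=\mathbb E[e^{2\pi ikx}]$. Since $x'\equiv x-m-M$ modulo one,
$$
(e^{2\pi ikm}-1)\varphi(k)=\mathbb E\big[e^{2\pi ikx}(e^{-2\pi ikM}-1)\big].
$$
The term linear in $M$ has mean zero, because $\mathbb E[M\mid x]=0$. Taylor's formula therefore gives
$$
4\|km\|\,|\varphi(k)|\le2\pi^2k^2v. \tag{5.2}
$$

We next use a Fejér kernel argument from the theory of power sums [15]. The kernel $\sum_{|k|<2N}(1-\frac{|k|}{2N})e^{2\pi ikt}$ is nonnegative and equals $2N$ at $t=0$. Two independent copies of $x$ coincide with probability at least $1/N$. Taking the mean of the kernel at their difference gives
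$$
1+2\sum_{k=1}^{2N}|\varphi(k)|^2\ge2. \tag{5.3}
$$

The points $km$, for $0\le k\le2N$, are at least $c_0/(2N)$ apart modulo one. Hence
$$
\sum_{k=1}^{2N}\|km\|^{-2}\le2\sum_{j\ge1}\Big(\frac{2N}{jc_0}\Big)^2\le CN^2 .
$$
Substituting (5.2) into (5.3) now gives $1\le CN^6v^2$. Thus $v\ge cN^{-3}$. ∎

**Remark.** We have determined orders of magnitude, not the best constants. The borderline index $\gamma=5$ in Proposition 9 remains open. The upper bound in Theorem 1 does not cover unbounded densities, such as the gamma density with shape $1/2$ in [1, Example 4].
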